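# On Second-Order Optimality Conditions under an Error Bound: the Exceptions Have Codimension at Least Two

Claude

*Autonomous unpublished manuscript*

Andreani, Martínez and Schuverdt proved that, at a local minimizer satisfying the Mangasarian-Fromovitz and weak constant rank conditions, some multiplier makes the Hessian of the Lagrangian positive semidefinite on the tangent subspace. For twice continuously differentiable problems in $n$ variables, we show that a local error bound alone gives this conclusion on the whole critical cone, unless the pair $(x^*,\nabla f(x^*))$ belongs to an exceptional set. This set depends only on the constraints and has Hausdorff dimension at most $n-2$, a bound that is sharp for $n\ge3$. The proof rests on a pointwise condition that contains the constant rank and rank-plus-one theorems. We also study an Augmented Lagrangian method with a scaled tolerance. For almost every linear perturbation of the objective, each of its feasible limit points that satisfies the error bound is a strict local minimizer.

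**Key words:** Nonlinear programming, Second-Order Optimality Conditions, Constraint Qualifications, Error Bounds, Rectifiable Sets.

## 1 Introduction

An optimization algorithm usually carries one estimate of the Lagrange multipliers. The second-order conditions that matter in practice are therefore those in which one multiplier serves for all directions. The Weak Reduced Semidefiniteness Property (WRSP) asks for this on the subspace orthogonal to the active gradients. The strong condition (Strong-SOC) asks for it on the critical cone. Examples of Arutyunov [11] and Anitescu [10] show that the Mangasarian-Fromovitz constraint qualification (MFCQ) guarantees neither.

Andreani, Martínez and Schuverdt [9] added the Weak Constant Rank condition (WCR) and proved that local minimizers satisfy

$$\text{WRSP or not-(MFCQ and WCR).}$$

They conjectured that the rank may be allowed to increase by one, which would also cover a theorem of Baccari and Trad [14]. After partial results [15, 20], Mascarenhas [22] proved the conjecture. Recently, MFCQ was replaced in his theorem by the constrained CRSC condition [4]. In another line of work, WRSP was obtained for every multiplier under WCR alone [3, 19] and under an Abadie-type hypothesis [1].

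Each of these theorems needs a hypothesis that does not follow from MFCQ, and the rank hypotheses can fail for an open set of objective functions (Counterexample 5.3). We ask what remains true when no such hypothesis is made.

Let EB denote the local error bound condition, which is weaker than MFCQ. Our main result is that every system of $C^2$ constraints determines a set $\mathcal E_2\subset\mathbb R^n\times\mathbb R^n$, of Hausdorff dimension at most $n-2$, such that every local minimizer of every $C^2$ objective satisfies

$$\text{Strong-SOC}\quad\text{or}\quad\text{not-EB}\quad\text{or}\quad(x^*,\nabla f(x^*))\in\mathcal E_2. \tag{1}$$

Suppose, for instance, that MFCQ holds at all feasible points. Then the vectors $a\in\mathbb R^n$ for which some local minimizer of $f(x)+a^Tx$ violates Strong-SOC form a set of codimension at least two.

The closest genericity results known to us are of a different kind. Spingarn and Rockafellar [24] also perturb the right-hand sides, which changes the feasible set and makes the active gradients independent. Drusvyatskiy, Ioffe and Lewis [17] describe the minimizers of a semialgebraic function for almost all linear perturbations. Here the constraints are fixed, possibly degenerate, and only of class $C^2$, and the dimension of the exceptional set is determined sharply. We are not aware of an earlier result like (1).

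Section 2 contains the definitions. In Section 3 we prove a pointwise theorem, which extends those of [9, 14, 22], and deduce (1) from it. Section 4 deals with the algorithm of [9]. The examples of Section 5 show that the dimension bounds are attained and that EB cannot be replaced by Abadie's condition in (1). Section 6 closes the paper.

**Notation**

The norm $\|\cdot\|$ is Euclidean, and $w_+$ is the componentwise positive part of $w$.

For a symmetric matrix $A$ and a subspace $S$, the index $\operatorname{ind}_SA$ is the largest dimension of a subspace of $S$ on which $A$ is negative definite. It is lower semicontinuous in $A$, and

$$\operatorname{ind}_{S'}A\le\operatorname{ind}_SA+\dim S'-\dim S\quad\text{if }S\subset S'. \tag{2}$$

For $x\in X\subset\mathbb R^n$, the closed cone $\operatorname{Tan}(X,x)$ consists of the limits of $(x^k-x)/t_k$ with $x^k\in X$ and $t_k\downarrow0$.

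## 2 Definitions

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0, \tag{3}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Let $\Omega$ be the feasible set and $v(x)=\|(h(x),g(x)_+)\|$.

A point $x^*\in\Omega$ satisfies **EB** if there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa v(x)$ for all $x$ near $x^*$. This condition follows from MFCQ, from CRSC [8] and from constrained CRSC [2]. It implies Abadie's constraint qualification, so local minimizers that satisfy EB are KKT points.

Fix $x^*\in\Omega$ and let $I=I(x^*)$ index the active inequalities. Put $c=(h,g_I)$, let $J(x)$ be the Jacobian of $c$, and write $J=J(x^*)$. Define

$$K=\{0\}^m\times\mathbb R^I_-,\qquad K^\circ=\mathbb R^m\times\mathbb R^I_+,$$

$$L(x,\lambda)=f(x)+\lambda^Tc(x),\qquad H(\lambda)=\nabla^2_{xx}L(x^*,\lambda).$$

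The multiplier set is $\Lambda=\{\lambda\in K^\circ\mid\nabla f(x^*)+J^T\lambda=0\}$. If $\Lambda\neq\emptyset$, we call $x^*$ a KKT point and $(x^*,\nabla f(x^*))$ a *KKT pair*. In that case we define

$$T=\ker J,\qquad C=\{d\mid Jd\in K,\ \nabla f(x^*)^Td=0\},\qquad W=\operatorname{span}C,$$

so that $T\subset C\subset W$.

WRSP means that $\operatorname{ind}_TH(\lambda)=0$ for some $\lambda\in\Lambda$. Strong-SOC means that, for some $\lambda\in\Lambda$, $d^TH(\lambda)d\ge0$ for all $d\in C$. It follows from $\operatorname{ind}_WH(\lambda)=0$.

The *rank increase* at $x^*$ is $\limsup_{x\to x^*}\operatorname{rank}J(x)-\operatorname{rank}J$. WCR says that it is zero.

We need three further integers. First, let

$$\Theta=\operatorname{Tan}(\{x\mid c(x)=0\},x^*)\subset T.$$

The *tangency defect* and the *complementarity defect* are, respectively,

$$\alpha=\max\{\dim V\mid V\text{ is a subspace of }T,\ V\cap\Theta=\{0\}\},\qquad\beta=\dim W-\dim T.$$

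Thus $\alpha=0$ means $T=\Theta\cup(-\Theta)$. This holds under the Abadie-type hypothesis $\Theta=T$ of [1] and, by the constant rank theorem, under WCR.

Next, let $c''(d,d')$ be the vector with components $d^T\nabla^2c_i(x^*)d'$. Let $Q(d,d')$ be its orthogonal projection onto

$$\mathcal N=\operatorname{span}(\Lambda-\Lambda)\subset\ker J^T,$$

and write $Q(d)=Q(d,d)$. Then

$$d^TH(\lambda')d-d^TH(\lambda)d=(\lambda'-\lambda)^TQ(d)\quad\text{for all }\lambda,\lambda'\in\Lambda. \tag{4}$$

We call a subspace $V$ *curved* if

(i) $Q(d)\ne0$ for every nonzero $d\in V$, and

(ii) for some $z\in V$, the map $d\mapsto Q(z,d)$ is injective on $V$.

The zero subspace is curved. We denote by $\sigma(S)$ the largest dimension of a curved subspace of $S$.

The numbers $\alpha$, $\beta$ and $\sigma(S)$ depend only on the constraints and on the KKT pair. Hence the sets

$$\mathcal E_\nu=\{\text{KKT pairs }(x,\xi)\in\Omega\times\mathbb R^n\text{ at which }\alpha+\beta\ge\nu\},\qquad\nu=1,2,\dots,$$

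depend only on the constraints. Here $\xi$ plays the role of $\nabla f(x)$.

Finally, a set is *countably $l$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^l$. For $l=0$ this means countable, and for $l<0$ we take it to mean empty. Such a set has Hausdorff dimension at most $l$, and is countably $l'$-rectifiable for all $l'\ge l$. The property is preserved by locally Lipschitz maps, and taking the product with $\mathbb R^b$ replaces $l$ by $l+b$.

## 3 New necessary conditions

The first lemma is the classical condition in which the multiplier depends on the direction; see [16, 19]. We prove the form that we need.

**Lemma 3.1.** *Let $x^*$ be a local minimizer that satisfies EB. Then there is a nonempty polytope $\Lambda_0\subset\Lambda$ such that*

$$\max_{\lambda\in\Lambda_0}d^TH(\lambda)d\ge0\quad\text{for all }d\in C\cup(-C).$$

*Proof.* The nonempty polyhedron $\Lambda$ is the sum of a polytope $\Lambda_0$ and the cone $\Lambda_\infty=\{u\in K^\circ\mid J^Tu=0\}$. By symmetry, it suffices to consider $d\in C$.

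As $t\downarrow0$ we have $v(x^*+td)=O(t^2)$. So EB provides feasible points $x_t=x^*+td+O(t^2)$. For $u\in\Lambda_\infty$,

$$0\ge u^Tc(x_t)=\tfrac{t^2}{2}u^Tc''(d,d)+o(t^2).$$

Hence $u^Tc''(d,d)\le0$, and the linear program $\max_{\lambda\in\Lambda}d^TH(\lambda)d$ attains its value $\varphi$ on $\Lambda_0$. By duality, there is $w$ such that

$$Jw+c''(d,d)\in K,\qquad\nabla f(x^*)^Tw+d^T\nabla^2f(x^*)d=\varphi.$$

The points $y_t=x^*+td+\frac{t^2}2w$ satisfy $v(y_t)=o(t^2)$ and $f(y_t)=f(x^*)+\frac{t^2}2\varphi+o(t^2)$. By EB, there are feasible points at distance $o(t^2)$ from $y_t$. Local optimality gives $\varphi\ge0$. □

The next lemma passes to a single multiplier. It takes the place of Yuan's lemma [25], on which [14, 15, 20] rely, and its proof is a penalty argument in the spirit of [9]. Index bounds in terms of the rank deficiency of $J$, including the gain of one unit, are known from the theory of abnormal extremals [12, 13].

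**Lemma 3.2.** *Let $S$ be a subspace and let $\Lambda_0\subset\Lambda$ be nonempty, compact and convex. Suppose that $\max_{\lambda\in\Lambda_0}d^TH(\lambda)d\ge0$ for all $d\in S$. Then some $\lambda\in\Lambda_0$ satisfies*

$$\operatorname{ind}_SH(\lambda)\le(\sigma(S)-1)_+.$$

*Proof.* Fix $\varepsilon>0$ and put $A(\lambda)=H(\lambda)+\varepsilon\,\mathrm{Id}$. It is enough to find $\lambda\in\Lambda_0$ with $\operatorname{ind}_SA(\lambda)\le(\sigma(S)-1)_+$. We may then let $\varepsilon\to0$, using the compactness of $\Lambda_0$ and the lower semicontinuity of the index.

By (4) and the hypothesis,

$$d\in S,\ Q(d)=0\quad\Longrightarrow\quad d^TA(\lambda)d\ge\varepsilon\|d\|^2\ \text{ for all }\lambda\in\Lambda_0. \tag{5}$$

Choose $\lambda^0\in\Lambda_0$. If $\operatorname{ind}_SA(\lambda^0)=0$, we are done. Otherwise define

$$\Phi(d)=\max_{\lambda\in\Lambda_0}\left\{d^TA(\lambda)d-\tfrac12\|\lambda-\lambda^0\|^2\right\},\qquad d\in S.$$

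This function is continuous, and $\Phi(d)\ge\varepsilon\|d\|^2-\frac12(\operatorname{diam}\Lambda_0)^2$. So it has a global minimizer $z\in S$. By (4),

$$\Phi(d)\le d^TA(\lambda^0)d+\tfrac12\|Q(d)\|^2.$$

The right-hand side is negative for a short vector $d\in S$ with $d^TA(\lambda^0)d<0$. Thus $\Phi(z)<0$. Since $\Phi(z)\ge z^TA(\lambda^0)z$, (5) shows that $Q(z)\ne0$.

Let $\lambda$ attain the maximum in $\Phi(z)$, and write $A=A(\lambda)$. For every $\lambda'\in\Lambda_0$, strong concavity gives

$$z^TA(\lambda')z-\tfrac12\|\lambda'-\lambda^0\|^2\le\Phi(z)-\tfrac12\|\lambda'-\lambda\|^2.$$

Moreover, by (4),

$$d^TA(\lambda')d-z^TA(\lambda')z=d^TAd-z^TAz+(\lambda'-\lambda)^T(Q(d)-Q(z)).$$

Adding these relations and maximizing over $\lambda'$, we obtain

$$0\le\Phi(d)-\Phi(z)\le d^TAd-z^TAz+\tfrac12\|Q(d)-Q(z)\|^2\quad\text{for all }d\in S.$$

The polynomial on the right vanishes at $z$, so $z$ minimizes it on $S$. Its first-order and second-order optimality conditions are

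$$z^TAd=0,\qquad d^TAd+2\|Q(z,d)\|^2\ge0\quad\text{for all }d\in S. \tag{6}$$

Let $N\subset S$ be a subspace of dimension $\operatorname{ind}_SA$ on which $A$ is negative definite. Since $z\ne0$ and $z^TAz=0$, we have $z\notin N$. Put $V=N\oplus\mathbb Rz$. By the first part of (6), $d^TAd\le0$ on $V$, with equality only on $\mathbb Rz$.

We claim that $V$ is curved. Property (i) follows from (5). For (ii), let $d\in V$ satisfy $Q(z,d)=0$. By (6), $d^TAd\ge0$, so $d=tz$ for some $t$. Then $tQ(z)=0$, and therefore $d=0$.

Consequently, $\operatorname{ind}_SA+1=\dim V\le\sigma(S)$. □

**Lemma 3.3.** *At a KKT point, $\sigma(T)$ exceeds neither $\alpha$ nor the rank increase. Moreover,*

$$u^Tc''(d,d)=0\quad\text{for all }d\in\Theta,\ u\in\ker J^T. \tag{7}$$

*Proof.* Let $c(x^k)=0$, $t_k\downarrow0$ and $(x^k-x^*)/t_k\to d$. If $J^Tu=0$, then

$$0=u^Tc(x^k)=\tfrac{t_k^2}2u^Tc''(d,d)+o(t_k^2),$$

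which proves (7). Thus $Q$ vanishes on $\Theta$, and (i) gives $\sigma(T)\le\alpha$.

Now let $V\subset T$ be curved, with $z$ as in (ii). As $t\to0$, the linear maps

$$T^\perp\times V\ni(w,d)\mapsto J(x^*+tz)(w+d/t)$$

converge to $(w,d)\mapsto Jw+c''(z,d)$. This limit is injective. Indeed, if $Jw+c''(z,d)=0$, projection onto $\mathcal N$ gives $Q(z,d)=0$, so $d=0$ and then $w=0$. Hence $\operatorname{rank}J(x^*+tz)\ge\operatorname{rank}J+\dim V$ for all small $t\neq0$. □

**Theorem 3.1.** *Let $x^*$ be a local minimizer of (3).*

*(a) If $x^*$ is a KKT point, then every $\lambda\in\Lambda$ satisfies $\operatorname{ind}_TH(\lambda)\le\alpha$ and $\operatorname{ind}_WH(\lambda)\le\alpha+\beta$.*

*(b) If EB holds, then for each subspace $S\subset C\cup(-C)$ there is $\lambda\in\Lambda$ with $\operatorname{ind}_SH(\lambda)\le(\sigma(S)-1)_+$. In particular, EB and $\sigma(T)\le1$ imply WRSP.*

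*(c) If EB holds, then there is $\lambda\in\Lambda$ with $\operatorname{ind}_WH(\lambda)\le(\sigma(T)+\beta-1)_+$. In particular, EB and $\sigma(T)+\beta\le1$ imply Strong-SOC.*

*Proof.* (a) Let $d\in\Theta$, with $x^k$ and $t_k$ as in the previous proof. For large $k$ the point $x^k$ is feasible, and

$$0\le f(x^k)-f(x^*)=L(x^k,\lambda)-L(x^*,\lambda)=\tfrac{t_k^2}2d^TH(\lambda)d+o(t_k^2).$$

So a subspace of $T$ on which $H(\lambda)$ is negative definite meets $\Theta$ only at zero. This gives the first bound, and (2) gives the second.

(b) Combine Lemmas 3.1 and 3.2.

(c) If $\sigma(T)\ge1$ or $\beta=0$, apply (b) with $S=T$ and use (2).

Suppose that $\sigma(T)=0$ and $\beta\ge1$. A vector $z$ with $Q(z)\ne0$ spans a curved line, so $Q(d)=0$ for all $d\in T$. Choose $\bar d\in C\setminus T$ and put $S=T\oplus\mathbb R\bar d\subset C\cup(-C)$. A curved subspace of $S$ meets $T$ only at zero, and hence $\sigma(S)\le1$. By (b), some multiplier has $\operatorname{ind}_SH(\lambda)=0$. Now (2) gives $\operatorname{ind}_WH(\lambda)\le\beta-1$. □

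**Remark.** By Lemma 3.3, part (b) contains Theorem 3.1 of [9] and the rank-plus-one theorems of [4, 22]. It also contains the result of [14] for a segment of multipliers, because $\sigma(S)\le\dim\mathcal N$. The case $\alpha=0$ of (a) is essentially the result on WRSP in [1]. What matters for (1) is that (b) gives WRSP when $\alpha=1$, whatever the rank increase may be.

We now show that large defects are rare. The next lemma is a form of a classical rectifiability criterion; compare [18, Section 3.3].

**Lemma 3.4.** *Let $X\subset\mathbb R^n$ and $0\le l\le n$. Suppose that for each $x\in X$ there is a subspace $U_x$ of dimension $n-l$ with $U_x\cap\operatorname{Tan}(X,x)=\{0\}$. Then $X$ is countably $l$-rectifiable.*

*Proof.* If $l=0$, all points of $X$ are isolated, so $X$ is countable.

Let $l\ge1$ and $x\in X$, and take an $l\times n$ matrix with kernel $U_x$. It does not vanish on the compact set of unit vectors of $\operatorname{Tan}(X,x)$. After scaling and perturbing it, we get a rational matrix $P$ with $\|Pd\|>1$ on that set. By the definition of the tangent cone, there is a positive integer $i$ such that

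$$\|P(y-x)\|\ge\|y-x\|\quad\text{for all }y\in X\text{ with }\|y-x\|\le1/i. \tag{8}$$

Thus $X$ is the union of the countably many sets $X_{P,i}$ of points $x\in X$ that satisfy (8). Divide each $X_{P,i}$ into countably many pieces of diameter at most $1/i$. On each piece, $P$ is injective and has a Lipschitz inverse. □

We can now prove the main result.

**Theorem 3.2.** *Let $h$ and $g$ be of class $C^2$ and let $\nu\ge1$. Then $\mathcal E_\nu$ is countably $(n-\nu)$-rectifiable. Moreover, let $f$ be any $C^2$ function and let $x^*$ be a local minimizer of (3) with $(x^*,\nabla f(x^*))\notin\mathcal E_\nu$.*

*(a) Every multiplier, if there is any, satisfies $\operatorname{ind}_WH(\lambda)\le\nu-1$.*

*(b) If EB holds at $x^*$ and $\nu\ge2$, some multiplier satisfies $\operatorname{ind}_WH(\lambda)\le\nu-2$.*

*In particular, (1) holds at every local minimizer.*

*Proof.* At a KKT pair outside $\mathcal E_\nu$, Lemma 3.3 gives $\sigma(T)+\beta\le\alpha+\beta\le\nu-1$. So (a) and (b) follow from Theorem 3.1, and (1) is the case $\nu=2$ of (b).

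It remains to estimate the size of $\mathcal E_\nu$. The objects $T$, $\Theta$ and $\alpha$ depend only on the feasible point $x$, and we now display this dependence. For $I\subset\{1,\dots,p\}$ and $0\le l\le n$, define

$$X_{I,l}=\{x\in\Omega\mid I(x)=I,\ \dim T(x)-\alpha(x)=l\}.$$

Let $x\in X_{I,l}$. Since $h$ and $g_I$ vanish on $X_{I,l}$,

$$\operatorname{Tan}(X_{I,l},x)\subset\Theta(x)\subset T(x).$$

Take a subspace $V\subset T(x)$ of dimension $\alpha(x)$ with $V\cap\Theta(x)=\{0\}$. The subspace $U_x=V\oplus T(x)^\perp$ has dimension $n-l$ and meets $\Theta(x)$ only at zero. By Lemma 3.4, $X_{I,l}$ is countably $l$-rectifiable.

Now let $(x,\xi)\in\mathcal E_\nu$, with $x\in X_{I,l}$, and let $\lambda$ be a multiplier for this pair. For $d\in C$ we have $\lambda^TJd=-\xi^Td=0$, and each term $\lambda_i(Jd)_i$ is nonpositive. So every gradient whose multiplier is nonzero is orthogonal to $C$, and hence to $W$.

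It follows that $\xi$ is a linear combination of linearly independent gradients $\nabla c_i(x)$, $i\in B$, that lie in $W^\perp$. Therefore

$$l+|B|\le(\dim T-\alpha)+(n-\dim W)=n-\alpha-\beta\le n-\nu.$$

The pair $(x,\xi)$ belongs to the image of $X_{I,l}\times\mathbb R^B$ under the $C^1$ map

$$(y,u)\mapsto\Big(y,\ \sum_{i\in B}u_i\nabla c_i(y)\Big).$$

This image is countably $(n-\nu)$-rectifiable. There are finitely many triples $(I,l,B)$, so the proof is complete. □

**Corollary 3.1.** *Let the constraints be of class $C^2$.*

*(a) For each $C^2$ function $f$ there is a countably $(n-2)$-rectifiable set $A\subset\mathbb R^n$ with the following property. If $a\notin A$, every local minimizer of $f(x)+a^Tx$ on $\Omega$ that satisfies EB also satisfies Strong-SOC.*

*(b) Let $f(x,t)$, $t\in\mathbb R$, be of class $C^2$ in $x$, with $\nabla_xf$ locally Lipschitz in $(x,t)$. For almost every $a$, the conclusion of (a) holds for $f(x,t)+a^Tx$ simultaneously for all $t$.*

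*Proof.* In (a), let $A$ be the image of $\mathcal E_2$ under $(x,\xi)\mapsto\xi-\nabla f(x)$. In (b), exclude the image of $\mathcal E_2\times\mathbb R$ under $(x,\xi,t)\mapsto\xi-\nabla_xf(x,t)$. That image is countably $(n-1)$-rectifiable, so it has Lebesgue measure zero. □

## 4 Application to an Augmented Lagrangian Method

Write $f_a(x)=f(x)+a^Tx$, and let $(P_a)$ be problem (3) with objective $f_a$. We apply to it the second-order method of [9], whose subproblems approximately minimize

$$f_a(x)+\frac\rho2\Big(\|h(x)+\bar\lambda/\rho\|^2+\|(g(x)+\bar\mu/\rho)_+\|^2\Big).$$

The only substantive change is that the tolerance for the gradient is divided by $\sqrt\rho$.

**Algorithm 4.1**

Fix $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, nonnegative numbers $\varepsilon_k\to0$, and a nonempty bounded set $D\subset\mathbb R^m\times\mathbb R^p_+$. For $k=1,2,\dots$, perform the following steps.

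**Step 1.** Choose $(\bar\lambda^k,\bar\mu^k)\in D$.

**Step 2.** Find $x^k$ that satisfies (9) and (10) below. All functions are evaluated at $x^k$, and

$$\hat\lambda^k=\bar\lambda^k+\rho_kh,\qquad\hat\mu^k=(\bar\mu^k+\rho_kg)_+,\qquad I_k=\{i\mid\bar\mu_i^k+\rho_kg_i\ge0\}.$$

The requirements are

$$\Big\|\nabla f_a+\sum_i\hat\lambda_i^k\nabla h_i+\sum_i\hat\mu_i^k\nabla g_i\Big\|\le\frac{\varepsilon_k}{\sqrt{\rho_k}} \tag{9}$$

and, for all $d\in\mathbb R^n$,

$$\begin{aligned}&d^T\Big(\nabla^2f+\sum_i\hat\lambda_i^k\nabla^2h_i+\sum_i\hat\mu_i^k\nabla^2g_i\Big)d\\&\qquad+\rho_k\sum_i(\nabla h_i^Td)^2+\rho_k\sum_{i\in I_k}(\nabla g_i^Td)^2\ge-\varepsilon_k\|d\|^2.\end{aligned} \tag{10}$$

**Step 3.** Let $\theta_k=\|(h(x^k),\max\{g(x^k),-\bar\mu^k/\rho_k\})\|_\infty$. If $k=1$ or $\theta_k\le\tau\theta_{k-1}$, put $\rho_{k+1}=\rho_k$. Otherwise put $\rho_{k+1}=\gamma\rho_k$.

The analyses in [4, 5, 7, 9] obtain WRSP at limit points under hypotheses that do not follow from MFCQ. We show that, for almost every $a$, EB is enough and gives local optimality. The next lemma combines Theorem 3.2 with Sard's theorem, used as in [24].

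**Lemma 4.1.** *For almost every $a\in\mathbb R^n$, the following holds at every KKT point of $(P_a)$: $C=T$, and the restriction of the form $H(\lambda)$ to $T$ is nonsingular and is the same for all $\lambda\in\Lambda$.*

*Proof.* Exclude first the image of $\mathcal E_1$ under $(x,\xi)\mapsto\xi-\nabla f(x)$. By Theorem 3.2, it has measure zero.

For each subfamily $c_B$ of the components of $(h,g)$, with Jacobian $J_B$, define

$$M_B=\{x\mid c_B(x)=0,\ \operatorname{rank}J_B(x)=|B|\},\qquad F_B(x,u)=-\nabla f(x)-J_B(x)^Tu.$$

If $M_B$ is nonempty, $F_B$ is a $C^1$ map from the $n$-dimensional manifold $M_B\times\mathbb R^B$ to $\mathbb R^n$. By Sard's theorem its critical values have measure zero. Exclude them too, for every $B$.

Let $x^*$ be a KKT point of $(P_a)$ for one of the remaining vectors $a$. Then $\alpha=\beta=0$, so $C=T=\Theta\cup(-\Theta)$.

Choose $B$ so that its gradients form a basis of the span of the active gradients. Then $x^*\in M_B$, the tangent space of $M_B$ at $x^*$ is $T$, and $a=F_B(x^*,u)$ for some $u$. Extend $u$ by zeros. For $\lambda\in\Lambda$ we have $\lambda-u\in\ker J^T$, so by (7) the forms $H(\lambda)$ and $H(u)$ coincide on $T$.

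The derivative of $F_B$ at $(x^*,u)$ is

$$T\times\mathbb R^B\ni(d,u')\mapsto-H(u)d-J_B(x^*)^Tu'.$$

It is surjective, and its second term is orthogonal to $T$. Projecting onto $T$, we see that the restriction of $H(u)$ to $T$ is nonsingular. □

**Theorem 4.1.** *Let $f$, $h$ and $g$ be of class $C^2$. For almost every $a\in\mathbb R^n$, the following is true of every sequence generated by Algorithm 4.1 for $(P_a)$. If a feasible limit point $x^*$ satisfies EB, then it is a KKT point, and*

$$d^TH(\lambda)d>0\quad\text{for all }\lambda\in\Lambda,\ d\in C\setminus\{0\}. \tag{11}$$

*In particular, $x^*$ is a strict local minimizer of $(P_a)$.*

*Proof.* Take $a$ as in Lemma 4.1, and work along a subsequence on which $x^k\to x^*$.

We first discard the inactive constraints. Let $g_i(x^*)<0$. If $\rho_k\to\infty$, then $\bar\mu_i^k/\rho_k\to0$. Otherwise Step 3 gives $\theta_k\to0$, which forces the same limit. So $i\notin I_k$ and $\hat\mu_i^k=0$ for large $k$. Put $\lambda^k=(\hat\lambda^k,\hat\mu^k_I)\in K^\circ$.

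Next we show that $\{\lambda^k\}$ is bounded. This consequence of EB is known [6], and we include a short proof. Let $G=(h,g)$ and $\pi(x)=(h(x),g(x)_+)$. For $x$ near $x^*$, let $\bar x$ be a nearest feasible point. By Taylor's formula, for some constant $M$,

$$0\ge\pi(x)^TG(\bar x)\ge v(x)^2-\|G'(x)^T\pi(x)\|\,\|\bar x-x\|-Mv(x)\|\bar x-x\|^2.$$

Since $\|\bar x-x\|\le\kappa v(x)$, we get $\|G'(x)^T\pi(x)\|\ge v(x)/(2\kappa)$ near $x^*$.

The difference $(\hat\lambda^k,\hat\mu^k)-\rho_k\pi(x^k)$ is bounded. By (9), $\rho_kG'(x^k)^T\pi(x^k)$ is bounded as well. Therefore $\rho_kv(x^k)$ and $\lambda^k$ are bounded. Passing to a further subsequence, $\lambda^k\to\lambda^*$, and (9) gives $\lambda^*\in\Lambda$.

Put $t_k=\|x^k-x^*\|$. We claim that

$$\rho_kt_k^2\to0. \tag{12}$$

If not, there is a subsequence on which $1/\rho_k=O(t_k^2)$ and $(x^k-x^*)/t_k\to d$, with $\|d\|=1$. Then $v(x^k)=O(t_k^2)$, so $Jd\in K$. If an inequality has a positive multiplier in $\lambda^*$, then, for large $k$,

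$$g_i(x^k)=(\hat\mu_i^k-\bar\mu_i^k)/\rho_k=O(t_k^2),$$

so $\nabla g_i(x^*)^Td=0$. Hence $\nabla f_a(x^*)^Td=-(\lambda^*)^TJd=0$, and $d\in C=T$.

On this subsequence the right-hand side of (9) is $o(t_k)$. Expanding the left-hand side at $x^*$ gives

$$J^T(\lambda^k-\lambda^*)+t_kH(\lambda^*)d=o(t_k).$$

Projecting onto $T$ and dividing by $t_k$, we find that $H(\lambda^*)d$ is orthogonal to $T$. This contradicts Lemma 4.1, so (12) holds.

For each $d\in T$, (12) implies $\rho_k\|J(x^k)d\|^2\to0$. Taking limits in (10), we obtain $d^TH(\lambda^*)d\ge0$ on $T$. Lemma 4.1 now gives (11), which is the classical sufficient condition for a strict local minimizer [23, Theorem 12.6]. □

## 5 Counterexamples

In the first two examples, $x=(z,t,y)\in\mathbb R^\nu\times\mathbb R\times\mathbb R^{n-\nu-1}$. The perturbations are $a=(0,a_t,a_y)$ with $a_t>-1/2$. They form a set of dimension $n-\nu$.

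**Counterexample 5.1.** *The dimension $n-\nu$ in Theorem 3.2(b) cannot be lowered for $2\le\nu\le n-1$, even for quadratic problems that satisfy MFCQ everywhere.*

The construction follows the pattern of [10, 11]. By compactness of the sphere, there are unit vectors $u_1,\dots,u_p\in\mathbb R^\nu$ such that $\max_i(u_i^Tz)^2\ge\frac23\|z\|^2$ for all $z$. Take

$$f=t+\tfrac12\|y\|^2,\qquad g_i=\tfrac32(u_i^Tz)^2-\|z\|^2-t.$$

MFCQ holds everywhere, and feasibility implies $t\ge0$. So $x^*=(0,0,-a_y)$ is a global minimizer of $(P_a)$, and $T$ is the hyperplane $t=0$.

The multipliers are the vectors $\lambda\ge0$ with $\sum_i\lambda_i=1+a_t$. The $z$-block of $H(\lambda)$ is

$$(1+a_t)(3P-2\,\mathrm{Id}),\qquad P=\frac1{1+a_t}\sum_i\lambda_iu_iu_i^T.$$

The matrix $P$ is positive semidefinite with trace one, so at most one of its eigenvalues reaches $2/3$. Hence every multiplier has $\operatorname{ind}_TH(\lambda)\ge\nu-1$.

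For $\nu=2$, even WRSP fails on a set of pairs, and of perturbations, of dimension $n-2$.

**Counterexample 5.2.** *The dimension in Theorem 3.2(a) cannot be lowered for $1\le\nu\le n-1$, and Abadie's condition cannot replace EB in (1).*

Take

$$f=t-\tfrac12\|z\|^2+\tfrac12\|y\|^2,\qquad g_1=-t,\qquad g_2=(\|z\|^2-t)^3.$$

The feasible set is $\{t\ge\|z\|^2\}$, and $x^*=(0,0,-a_y)$ is a global minimizer of $(P_a)$. At $x^*$, both the tangent cone and the linearized cone equal the half-space $t\ge0$. So Abadie's condition holds and multipliers exist.

Both constraint Hessians vanish at $x^*$. Thus every multiplier has $\operatorname{ind}_TH(\lambda)=\nu$. For $\nu=1$, WRSP fails on a set of dimension $n-1$.

**Counterexample 5.3.** *WCR and the rank-plus-one condition may fail for an open set of perturbations.*

Let $n\ge3$ and $x=(z,t)\in\mathbb R^{n-1}\times\mathbb R$. Take $f=t+\|z\|^2$, with constraints

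$$-t\le0,\qquad-te^{z_i}\le0,\quad i=1,\dots,n-1.$$

MFCQ holds everywhere. The gradients have rank $1$ when $t=0$ and rank $n$ otherwise. Whenever $a_t>-1$, the minimizer of $(P_a)$ has $t=0$, and its rank increase is $n-1$. Nevertheless, $\alpha=\beta=0$ there.

**Counterexample 5.4.** *The condition $\alpha\le1$ implies neither the rank-plus-one condition nor $\Theta=T$. Moreover, Theorem 4.1 does not extend to every $a$.*

Let $l\ge2$ and $x=(s,y,t)\in\mathbb R\times\mathbb R^l\times\mathbb R$, with constraints

$$\pm sy_i-t\le0,\quad i=1,\dots,l.$$

At the origin MFCQ holds, the rank increase is $l$, and

$$T=\{t=0\},\qquad\Theta=\{t=0,\ s=0\}\cup\{t=0,\ y=0\}.$$

The cone $\Theta$ is symmetric, differs from $T$, and contains a hyperplane of $T$. So $\alpha=1$. By Lemma 3.3 and Theorem 3.1, WRSP holds for every $C^2$ objective that has a local minimum at the origin.

Now take $f=t-\|y\|^2+\|y\|^4$, $a=0$, $\bar\mu^k=0$ and

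$$x^k=\Big(\frac2{\sqrt{\rho_k}},\ 0,\ -\frac1{2l\rho_k}\Big).$$

The left-hand side of (9) is zero, and that of (10) is $6\|d_y\|^2+2l\rho_kd_t^2$. Since $\theta_k=1/(2l\rho_k)$, Step 3 forces $\rho_k\to\infty$. So $x^k\to0$. However, $d=(0,e_1,0)\in T$ gives $d^TH(\lambda)d=-2$ for every multiplier.

## 6 Final Remarks

Theorem 3.2 separates two levels of generality for $C^2$ problems. With no constraint qualification, a local minimizer that is a KKT point satisfies Strong-SOC with every multiplier, outside a set of pairs of dimension at most $n-1$. With EB, some multiplier works outside a set of dimension at most $n-2$. Counterexamples 5.1 and 5.2 show that both bounds are attained when $n\ge3$.

These statements do not say that a given problem avoids the exceptional set. For a given minimizer the relevant result is Theorem 3.1, in which $\sigma(T)$ and $\beta$ are determined by first and second derivatives at that point alone.

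Theorem 4.1 concerns the perturbed problem. It assumes that the limit point is feasible and satisfies EB, and its exceptional set is only shown to have measure zero. We do not know whether a comparably simple method attains Strong-SOC outside a set of perturbations of codimension two.
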